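\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\exc}{\mathcal{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\mathrm{dist}}

\title{Replicable Learning with Square Loss:\\ Fast Rates through Self-Normalized Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner is $\rho$-replicable if two runs on independent samples, with a shared random seed, return the same predictor with probability at least $1-\rho$. We determine the cost of this requirement in agnostic regression with square loss. To come within $\epsilon$ of the best of $M$ bounded functions with probability $1-\beta$, it is necessary and sufficient to have $\Theta\big((\rho^{-2}\log^2M+\log(1/\beta))/\epsilon\big)$ observations. Earlier guarantees for this problem were quadratic in $1/\epsilon$. Our estimator returns the average of two functions in the class, chosen by testing a Pythagorean inequality with self-normalized statistics. The upper bound holds for every bounded mixable loss. Combined with chaining, the method also gives the optimal replicable rate for misspecified regression over classes with sup-norm entropy $\delta^{-p}$, $p<1$.
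\end{abstract}

\section{Introduction}

Predicting as well as the best of $M$ given functions is a central problem of statistical learning. For a general bounded loss, excess risk $\epsilon$ requires a sample size of order $\epsilon^{-2}\log M$. For square loss, order $\epsilon^{-1}\log M$ is enough, even when none of the functions is close to the regression function \cite{Tsy03}. No rule that selects one of the $M$ functions attains this fast rate \cite{JRT08}, but several rules that combine them attain it with high probability \cite{Aud07,LM09,LR14}.

Impagliazzo, Lei, Pitassi and Sorrell \cite{ILPS22} introduced an additional requirement, \emph{replicability}: a second run on fresh data, with the same random seed, should return exactly the same output. Its cost has been studied extensively for finite classes. Bun et al.\ \cite{Bun23} gave an agnostic learner that uses $\log^2M/(\rho^2\epsilon^2)$ observations, up to logarithmic factors. Their result is stated for classification, and the argument applies to any bounded loss. For realizable classification they obtained a bound linear in $1/\epsilon$, and the optimal dependence on $M$ in that case was established by Larsen et al.\ \cite{LMPS26} and Zhang \cite{Zha26}. Hopkins et al.\ \cite{HIKLY24} showed that the cost of replicable mean estimation is governed by isoperimetry.

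These results leave open whether the fast rate of agnostic regression survives replicability. To our knowledge, the best available bound for an arbitrary finite class is the one quadratic in $1/\epsilon$. The general conversion of private algorithms into replicable ones \cite{Bun23} does not improve it, because that conversion squares the sample size.

The difficulty is visible with two predictors that are far apart and have nearly equal risks. The difference of their empirical risks fluctuates by order $n^{-1/2}$. A rule that ranks them at resolution $\epsilon$ therefore changes its answer between samples unless $n\gtrsim\epsilon^{-2}$. Their average is better than both, but adding all pairwise averages to the class creates new ties of the same kind. Passing to the convex hull removes such ties, but for large $M$ the hull is too rich to be learned at the fast rate \cite{Tsy03}.

We avoid ranking by risk. Writing $L$ for the risk, we look for an average $g$ of two functions such that
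$$L(g)-L(f)+c\,\|g-f\|^2\le 0\qquad\text{for every $f$ in the class,}$$
for a suitable distance and a constant $c>0$. Such a $g$ always exists. We test each inequality in units of its own empirical standard error. In these units all comparisons fluctuate on the same scale, and the selection can be made replicable. A comparison with a distant $f$ is then verified only coarsely, but the quadratic term pays for the error.

Our main result is that the replicable sample complexity of agnostic regression over $M$ functions is
\begin{equation}\label{eq:main}
\Theta\left(\frac1\epsilon\left(\frac{\log^2M}{\rho^2}+\log\frac1\beta\right)\right),
\end{equation}
with absolute constants on both sides. We first prove the geometric inequality above for a family of losses that includes all bounded mixable ones. We then prove a general theorem on replicable selection under self-normalized tests, which yields the upper bound. By applying this theorem at successive scales, we obtain the rate $(\rho^2n)^{-1/(1+p)}$ for possibly non-convex and misspecified classes with sup-norm entropy $\delta^{-p}$, $p<1$. Applications to classification and linear regression follow. We finish with a lower bound that matches both the finite and the nonparametric result.

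\section{Problem Description and the Estimator}\label{sec:setup}

Let $S=(Z_1,\dots,Z_n)$ be an i.i.d.\ sample from an unknown distribution $P$ on $\Z$. Each predictor $f$ has a measurable loss $\ell_f:\Z\to[0,1]$ and a risk $L(f)=\E\ell_f(Z)$. For a reference class $\F$, put
$$\exc(g)=L(g)-\inf_{f\in\F}L(f),\qquad \Delta(f,g)=\|\ell_f-\ell_g\|,$$
where $\|\cdot\|$ is the $L_2(P)$ norm. The output of a learner need not belong to $\F$. Throughout, $\rho\in(0,1)$, $\beta\in(0,1/2]$, and logarithms are natural.

\begin{definition}[Replicability \cite{ILPS22}]
A learner $\mathcal A$ with random seed $r$ is $\rho$-replicable if, for every $P$,
$$\Prob\big(\mathcal A(S;r)\ne\mathcal A(S';r)\big)\le\rho,$$
where $S,S'\sim P^n$ and $r$ are independent.
\end{definition}

\begin{definition}[Midpoints]
Let $\kappa\in(0,1/2]$. The class $\F$ has $\kappa$-midpoints if for all $f,h\in\F$ there is a predictor $f\circ h$, not necessarily in $\F$, such that
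\begin{equation}\label{eq:mid}
\ell_{f\circ h}\le\frac{\ell_f+\ell_h}{2}-\kappa(\ell_f-\ell_h)^2\qquad\text{on all of }\Z.
\end{equation}
\end{definition}

By \emph{regression with square loss} we mean the case $Z=(X,Y)\in\X\times[0,1]$, $f:\X\to[0,1]$ and $\ell_f(x,y)=(f(x)-y)^2$. The average $f\circ h=(f+h)/2$ has loss $(\ell_f+\ell_h)/2-(f-h)^2/4$. Since $|\ell_f-\ell_h|\le2|f-h|$, condition \eqref{eq:mid} holds with $\kappa=1/16$.

More generally, suppose the loss is $\eta$-mixable \cite{Vov98} with $\eta\le1$, as every $\eta$-exp-concave loss is. Then some predictor $g$ satisfies $2e^{-\eta\ell_g}\ge e^{-\eta\ell_f}+e^{-\eta\ell_h}$. Because $\log\cosh x\ge0.4x^2$ for $|x|\le1/2$, this gives \eqref{eq:mid} with $\kappa=\eta/10$.

\paragraph{The selection procedure.} We describe the procedure in a form that also covers chaining. Its input is a finite set $\G$ of \emph{candidates}, partitioned into nonempty \emph{cells} $\G_1,\dots,\G_K$. Each candidate $g$ comes with a nonempty finite list $\T_g$ of measurable functions $\phi:\Z\to[-1,1]$, called its \emph{tests}. Let $N=\sum_g|\T_g|$, and set
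\begin{equation}\label{eq:param}
q=\lceil\log(2K)\rceil,\qquad m=\Big(\frac{500q}{\rho}\Big)^2+2500\log\frac{4N}{\beta},\qquad \lambda=\frac m8,\qquad \sigma=\sqrt{\frac mn}.
\end{equation}
For each test, compute
$$t(\phi)=\mathrm{clip}\left(\frac{\sum_{i=1}^n\phi(Z_i)}{\sqrt{m\big(m+\sum_{i=1}^n\phi(Z_i)^2\big)}}\right),\qquad \mathrm{clip}(x)=\min\{1,\max\{0,x\}\}.$$
For each cell, compute a score and a weight:
\begin{equation}\label{eq:score}
\Psi_k=-\frac1\lambda\log\sum_{g\in\G_k}\Big(\sum_{\phi\in\T_g}e^{\lambda t(\phi)}\Big)^{-1},\qquad w_k=(0.9-\Psi_k)_+^{\,q}.
\end{equation}
The score is a smoothed version of $\min_{g\in\G_k}\max_{\phi\in\T_g}t(\phi)$. The seed consists of independent standard exponential variables $E_1,\dots,E_K$. The procedure returns the cell that minimizes $E_k/w_k$, or the first cell if all weights vanish.

\paragraph{The estimator.} Let $\F$ be a class of $M$ predictors with $\kappa$-midpoints. The candidates are the $M^2$ midpoints $g=f\circ h$, each in a cell of its own. The tests of $g$ are
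\begin{equation}\label{eq:tests}
\phi_{g,f}=\frac12\Big[(\ell_g-\ell_f)+\frac{\kappa}{10}(\ell_g-\ell_f)^2\Big],\qquad f\in\F.
\end{equation}
They satisfy $|\phi_{g,f}|\le|\ell_g-\ell_f|\le1$. The estimator $\widehat g$ is the selected candidate. Computing it takes $O(M^3n)$ loss evaluations and arithmetic operations.

\section{A Geometric Inequality for Midpoints}

Call a candidate $g$ \emph{feasible} for $P$ if $\E\phi\le0$ for all $\phi\in\T_g$. Call it \emph{$\sigma$-feasible} if
$$\E\phi\le2\sigma\|\phi\|+2\sigma^2\qquad\text{for all }\phi\in\T_g.$$
We first show that the tests \eqref{eq:tests} admit a feasible candidate under every distribution. No sample is involved in this section.

\begin{lemma}\label{lem:geom}
Let $\F$ be a finite class with $\kappa$-midpoints. For every $P$ there is a midpoint $g$ of two elements of $\F$ such that
$$L(f)-L(g)\ge\frac{\kappa}{10}\,\Delta(f,g)^2\qquad\text{for all }f\in\F.$$
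\end{lemma}

\begin{remark}
Liang, Rakhlin and Sridharan \cite{LRS15} proved an inequality of this form for Audibert's star estimator under square loss, and used its quadratic term to offset sampling error. Vijaykumar \cite{Vij21} extended it to other losses. Midpoints have served the same purpose in \cite{Men19,BZ21,KRV24}. We give a short proof of the version that we need.
\end{remark}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:geom}}]
Let $f^*$ minimize $L$ over $\F$. The set $\{f\in\F:\exc(f)\le\kappa\Delta(f,f^*)^2\}$ contains $f^*$. Let $h$ be an element of this set farthest from $f^*$, and put $D=\Delta(h,f^*)$ and $g=f^*\circ h$. Define
$$\psi=\frac{\ell_{f^*}+\ell_h}{2}-\ell_g,\qquad \Gamma=\E\psi.$$
By \eqref{eq:mid}, $0\le\psi\le1$ and $\Gamma\ge\kappa D^2\ge\exc(h)$. Hence, for every $f\in\F$,
\begin{equation}\label{eq:gain}
L(f)-L(g)=\exc(f)+\Gamma-\tfrac12\exc(h)\ge\exc(f)+\tfrac12\Gamma.
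\end{equation}
Since $\ell_g-\ell_{f^*}=(\ell_h-\ell_{f^*})/2-\psi$ and $\E\psi^2\le\Gamma$, we have
$$\kappa\Delta(g,f^*)^2\le\tfrac12\kappa D^2+2\kappa\Gamma\le\tfrac32\Gamma.$$
By the choice of $h$, every $f\in\F$ satisfies $\kappa\Delta(f,f^*)^2\le\max\{\exc(f),\kappa D^2\}\le\exc(f)+\Gamma$. Therefore
$$\kappa\Delta(f,g)^2\le2\kappa\Delta(f,f^*)^2+2\kappa\Delta(g,f^*)^2\le2\exc(f)+5\Gamma.$$
Comparison with \eqref{eq:gain} proves the claim.
\end{proof}

The quadratic term in the tests turns approximate feasibility into a fast rate.

\begin{corollary}\label{cor:offset}
If $g$ is $\sigma$-feasible for the tests \eqref{eq:tests}, then $\exc(g)\le42\sigma^2/\kappa$.
\end{corollary}
\begin{proof}
Fix $f\in\F$ and write $\Delta=\Delta(f,g)$. Since $\|\phi_{g,f}\|\le\Delta$,
$$L(g)-L(f)\le4\sigma\Delta-\frac{\kappa}{10}\Delta^2+4\sigma^2\le\frac{40\sigma^2}{\kappa}+4\sigma^2.$$
Finally, $4\le2/\kappa$.
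\end{proof}

\section{Replicable Selection}

It remains to find a $\sigma$-feasible candidate replicably. The main tool is a deterministic stability property of the scores. Let $\Psi_k^{(i)}$ be the score obtained by omitting $Z_i$ from all sums, with $m$ unchanged.

\begin{lemma}\label{lem:stab}
For every sample and every cell $k$,
$$\max_i\big|\Psi_k-\Psi_k^{(i)}\big|\le\frac2m,\qquad \sum_{i=1}^n\big(\Psi_k-\Psi_k^{(i)}\big)^2\le\frac{30}{m}.$$
\end{lemma}

These bounds depend neither on the variances of the tests nor on their number. Taking a maximum over many tests does bias the score. However, the bias is the same in both runs, so it matters only for accuracy.

\begin{theorem}\label{thm:select}
Suppose some candidate is feasible for $P$. With the parameters \eqref{eq:param}, the selection procedure has the following properties under $P$.
\begin{enumerate}
\item[(a)] With probability at least $1-\beta$, the returned cell contains a $\sigma$-feasible candidate.
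\item[(b)] Two runs on independent samples with the same seed return the same cell with probability at least $1-\rho$.
\end{enumerate}
\end{theorem}

The proofs of both statements are in the appendix. The weights \eqref{eq:score} vanish on cells with poor scores, so the exponent $q$ need not grow with $1/\beta$. For this reason the confidence term is not multiplied by $\rho^{-2}$.

\begin{remark}
The last step of the procedure is correlated sampling \cite{KT02}, a standard route to replicability \cite{GKM21,Bun23,KKMV23}. Dividing each comparison by its own scale is also the idea behind the generalized exponential mechanism \cite{RS16}. There the scale is a known worst-case sensitivity, whereas here it is a second moment estimated from the same sample.
\end{remark}

We can now state the upper bound.

\begin{theorem}\label{thm:main}
Let $\F$ be a class of $M\ge2$ predictors with $\kappa$-midpoints. For every $n$, the estimator $\widehat g$ is $\rho$-replicable. Moreover, for every $P$, with probability at least $1-\beta$,
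$$\exc(\widehat g)\le\frac{C}{\kappa n}\left(\frac{\log^2M}{\rho^2}+\log\frac1\beta\right),$$
where $C$ is an absolute constant. In regression with square loss, this holds with $\kappa=1/16$, and $\widehat g$ is the average of two elements of $\F$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:geom}, a feasible candidate exists for every $P$. Apply Theorem~\ref{thm:select} with $K=M^2$ and $N=M^3$, and then Corollary~\ref{cor:offset}.
\end{proof}

\section{Infinite Classes: Chaining}

Consider regression with square loss. Let $\mathcal N_\infty(\F,\delta)$ be the smallest size of a sup-norm $\delta$-cover of $\F$ with centers in $\F$, and suppose that
\begin{equation}\label{eq:entropy}
\log\mathcal N_\infty(\F,\delta)\le A\delta^{-p}\qquad\text{for all }\delta\in(0,1].
\end{equation}
In a misspecified model, replacing $\F$ by a $\delta$-cover may raise the best risk by order $\delta$. A direct use of Theorem~\ref{thm:main} thus needs $\delta\asymp\epsilon$ and gives a sample size of order $\epsilon^{-1-2p}/\rho^2$.

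Theorem~\ref{thm:select} allows more. Only the logarithm of the number of \emph{cells} is squared in \eqref{eq:param}, while the logarithm of the number of candidates enters linearly. We may therefore select a cell of diameter about $\sqrt\epsilon$ first, and then repeatedly select a subcell of half the diameter. Each refinement compares only nearby functions, so its error is proportional to the current diameter.

\begin{theorem}\label{thm:chain}
Assume \eqref{eq:entropy} with $A\ge1$ and $p\in(0,1)$. For every $\epsilon\in(0,1)$ there is a $\rho$-replicable learner that uses at most
$$C_{A,p}\left(\frac{1}{\rho^2\epsilon^{1+p}}+\frac{\log(1/\beta)}{\epsilon}\right)$$
observations and, for every $P$, has excess risk at most $\epsilon$ with probability at least $1-\beta$.
\end{theorem}

At fixed confidence, this is the rate $(\rho^2n)^{-1/(1+p)}$. The corresponding rate without replicability is $n^{-2/(2+p)}$ \cite{RST17}. Section~\ref{sec:lower} shows that the slower rate is unavoidable. We do not determine the optimal rate for $p\ge1$, where the errors of the refinement steps no longer decrease geometrically.

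\section{Examples}

Our first application requires no curvature. It gives a replicable learner with the usual variance-sensitive guarantees of empirical risk minimization.

\begin{corollary}\label{cor:erm}
Let $\F$ be any class of $M\ge2$ predictors with losses in $[0,1]$, and let $f^*$ minimize $L$ over $\F$. There is a $\rho$-replicable learner with output $\widehat f\in\F$, and a number $\sigma$ with $\sigma^2\le C(\rho^{-2}\log^2M+\log(1/\beta))/n$, such that with probability at least $1-\beta$,
$$\exc(\widehat f)\le6\sigma\sqrt{L(f^*)}+8\sigma^2.$$
If $\Delta(f,f^*)^2\le B\,\exc(f)^\nu$ for all $f\in\F$, with $\nu\in[0,1]$, then on the same event
$$\exc(\widehat f)\le\max\big\{(16B\sigma^2)^{1/(2-\nu)},\,4\sigma^2\big\}.$$
\end{corollary}
\begin{proof}
Take the elements of $\F$ as candidates, with singleton cells and $\T_g=\{\ell_g-\ell_f:f\in\F\}$. Then $f^*$ is feasible, and Theorem~\ref{thm:select} gives
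$$\exc(\widehat f)\le2\sigma\Delta(\widehat f,f^*)+2\sigma^2.$$
For the first claim, use $\Delta(\widehat f,f^*)^2\le\exc(\widehat f)+2L(f^*)$ and $2\sigma\sqrt x\le x/2+2\sigma^2$. For the second, bound the right-hand side by twice its larger term.
\end{proof}

The learner does not need to know $L(f^*)$, $B$ or $\nu$, and it remains replicable when the variance condition fails. In classification, the corollary covers Massart and Tsybakov noise when the Bayes classifier belongs to $\F$.

If the learner may abstain, no noise condition is needed. Let $\F$ consist of binary classifiers with the zero-one loss, and let an abstention cost $1/2-a$ for some $a\in(0,1/2]$. As in \cite{BZ21}, let $f\circ h$ predict the common label where $f$ and $h$ agree, and abstain elsewhere. Then \eqref{eq:mid} holds with $\kappa=a$. Theorem~\ref{thm:main} gives excess risk $O\big((\rho^{-2}\log^2M+\log(1/\beta))/(an)\big)$ under every distribution.

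Finally, consider the functions $x\mapsto(1+\langle w,x\rangle)/2$ under square loss, with $w$ in the unit ball of any norm on $\R^d$ and $x$ in the dual unit ball. This class has a sup-norm $\epsilon$-cover of size at most $(3/\epsilon)^d$. For $\epsilon\le1/2$, Theorem~\ref{thm:main} gives a replicable learner with excess risk $\epsilon$ and sample size
$$O\left(\frac{d^2\log^2(1/\epsilon)}{\rho^2\epsilon}+\frac{\log(1/\beta)}{\epsilon}\right).$$
Its output lies in the class, and no condition on the covariance of $X$ is needed. When $w$ ranges over the $\ell_\infty$ ball, the next theorem shows that this bound is optimal up to the factor $\log^2(1/\epsilon)$.

\section{Lower Bound via Gaussian Noise Sensitivity}\label{sec:lower}

The following bound applies to all learners, whatever the form of their output.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,c>0$ with the following property. Let $\epsilon,\rho,\beta\in(0,c_0]$ and $b=10^4\sqrt\epsilon$. Suppose that $\F$ realizes every vector in $\{1/2-b,1/2+b\}^d$ on some $d\ge1$ points. Then any $\rho$-replicable learner that, for every $P$, has excess square loss at most $\epsilon$ with probability at least $1-\beta$ needs
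$$n\ge\frac c\epsilon\left(\frac{d^2}{\rho^2}+\log\frac1\beta\right).$$
\end{theorem}

As in the lower bounds for mean estimation of \cite{HIKLY24}, the reason is isoperimetric. A fixed predictor is accurate on only an exponentially small part of the parameter space, and a partition into such small parts is sensitive to noise. Our proof combines Gaussian hypercontractivity with the rotation argument of Kindler and O'Donnell \cite{KO12}.

Taking $d=\lfloor\log_2M\rfloor$ shows that Theorem~\ref{thm:main} is optimal for square loss. This establishes \eqref{eq:main}, in the worst case over classes of at most $M$ functions, for all $M\ge2$ and all $\epsilon,\rho,\beta\le c_0$.

Theorem~\ref{thm:chain} is optimal as well. Take the $[0,1]$-valued functions in the unit H\"older ball of smoothness $1/p$ on $[0,1]$. This class satisfies \eqref{eq:entropy} \cite{KT59}. Adding disjoint smooth bumps of height $\pm b$ and width of order $b^p$ to the constant $1/2$ realizes all the required vectors on $d\asymp\epsilon^{-p/2}$ points. For small $\epsilon$, Theorem~\ref{thm:lower} then gives $n\gtrsim\rho^{-2}\epsilon^{-1-p}+\epsilon^{-1}\log(1/\beta)$.

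\appendix
\section{Proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:stab}}]
Consider a single test $\phi$. Put $u_i=\phi(Z_i)$, $U=\sum_iu_i$ and $B=m+\sum_iu_i^2$. Then
$$t=\mathrm{clip}\Big(\frac{U}{\sqrt{mB}}\Big),\qquad t^{(i)}=\mathrm{clip}\Big(s_i\,\frac{U-u_i}{\sqrt{mB}}\Big),\qquad s_i=\Big(1-\frac{u_i^2}{B}\Big)^{-1/2}\ge1.$$
For every real $x$ and $s\ge1$, we have $|\mathrm{clip}(sx)-\mathrm{clip}(x)|\le1-1/s$. Also, $1-1/s_i\le u_i^2/B\le|u_i|/\sqrt{mB}$, because $|u_i|\le1$ and $B\ge m$. Since clipping is $1$-Lipschitz, it follows that $|t-t^{(i)}|\le2|u_i|/\sqrt{mB}$. Consequently,
\begin{equation}\label{eq:single}
|t-t^{(i)}|\le\frac2m,\qquad\sum_{i=1}^n(t-t^{(i)})^2\le\frac4m.
\end{equation}

Now regard $\Psi_k$ as a function of the vector $(t_{g,\phi})$ indexed by $g\in\G_k$ and $\phi\in\T_g$. With $W_g=\sum_{\phi\in\T_g}e^{\lambda t_{g,\phi}}$, its partial derivatives are
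$$\pi_{g,\phi}=\frac{W_g^{-1}}{\sum_{g'\in\G_k}W_{g'}^{-1}}\cdot\frac{e^{\lambda t_{g,\phi}}}{W_g}.$$
They form a probability vector. Thus $\Psi_k$ is $1$-Lipschitz in the sup norm, and the first claim follows from \eqref{eq:single}.

If every coordinate moves by at most $2/m$, each of the four quantities in the formula for $\pi_{g,\phi}$ changes by a factor of at most $e^{2\lambda/m}=e^{1/4}$. On the segment from $t$ to $t^{(i)}$, the partial derivatives are therefore at most $e\,\pi_{g,\phi}$, where $\pi$ is evaluated at the full sample and does not depend on $i$. The mean value theorem and Jensen's inequality give
$$\big(\Psi_k-\Psi_k^{(i)}\big)^2\le e^2\sum_{g,\phi}\pi_{g,\phi}\big(t_{g,\phi}-t_{g,\phi}^{(i)}\big)^2.$$
Summing over $i$ and using \eqref{eq:single} yields the bound $4e^2/m\le30/m$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:select}}]
\emph{Accuracy.} Let $x=\log(4N/\beta)$, so that $x\le m/2500$. For a test $\phi$, put $v=m+n\|\phi\|^2$. Each of $\sum_i\phi(Z_i)$ and $\sum_i\phi(Z_i)^2$ has variance at most $v$ and centered summands bounded by $2$. By Bernstein's inequality, with probability at least $1-2e^{-x}$, such a sum is within
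$$\sqrt{2vx}+\tfrac43x\le3\sqrt{vx}\le0.06\sqrt{mv}$$
of its mean. By a union bound, there is an event $\Omega$ of probability at least $1-\beta$ on which every test satisfies
$$\Big|\sum_i\phi(Z_i)-n\E\phi\Big|\le0.06\sqrt{mv},\qquad 0.94\,v\le m+\sum_i\phi(Z_i)^2\le1.06\,v.$$
On $\Omega$ we obtain two implications:
\begin{align}
\E\phi\le0&\ \Longrightarrow\ t(\phi)\le0.07,\label{eq:imp1}\\
t(\phi)<1&\ \Longrightarrow\ \E\phi\le\frac{2\sqrt{mv}}{n}=2\sigma\sqrt{\|\phi\|^2+\sigma^2}\le2\sigma\|\phi\|+2\sigma^2.\label{eq:imp2}
\end{align}
The inner smoothing in \eqref{eq:score} raises a maximum by at most $(\log N)/\lambda$, and the outer smoothing lowers a minimum by at most the same amount. Hence
$$\Big|\Psi_k-\min_{g\in\G_k}\max_{\phi\in\T_g}t(\phi)\Big|\le\frac{8\log N}{m}<0.01.$$
By \eqref{eq:imp1}, on $\Omega$ a cell containing a feasible candidate has weight at least $(3/4)^q$. The returned cell therefore has positive weight, and so it contains a candidate all of whose tests have $t(\phi)<0.91$. That candidate is $\sigma$-feasible by \eqref{eq:imp2}, which proves (a). Since $\beta\le1/2$ and $3^q\ge2K$, we have also shown that
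\begin{equation}\label{eq:mass}
\sum_k\E w_k\ge\tfrac12(3/4)^q\ge K4^{-q}.
\end{equation}

\emph{Concentration of the weights.} Fix a cell and drop its index. Let $w^{(i)}=(0.9-\Psi^{(i)})_+^q$ and $y=\max\{0.9-\Psi,1/4\}$. By the first bound of Lemma~\ref{lem:stab},
$$|w-w^{(i)}|\le q\,(y+2/m)^{q-1}\,|\Psi-\Psi^{(i)}|.$$
Because $y\ge1/4$ and $(1+8/m)^q\le2$,
$$(y+2/m)^{q-1}\le2y^{q-1}\le8y^q=8\max\{w,4^{-q}\}.$$
The Efron--Stein inequality \cite[Theorem 3.1]{BLM13} states that $\Var(w)\le\sum_i\E(w-w^{(i)})^2$ whenever $w^{(i)}$ does not depend on $Z_i$. With the second bound of Lemma~\ref{lem:stab}, it gives
$$\Var(w)\le\frac{1920\,q^2}{m}\big(\E w^2+16^{-q}\big)\le\frac{\rho^2}{128}\big(\Var(w)+(\E w)^2+16^{-q}\big).$$
Rearranging, $\sqrt{\Var(w)}\le(\rho/8)(\E w+4^{-q})$. We sum over the cells and use \eqref{eq:mass}:
\begin{equation}\label{eq:l1}
\E\sum_k|w_k-\E w_k|\le\frac\rho4\sum_k\E w_k.
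\end{equation}
Let $Q_S$ be the probability vector proportional to $(w_k)$, or the point mass at the first cell if all weights vanish. Let $\bar Q$ be the probability vector proportional to $(\E w_k)$. In both cases,
$$\TV(Q_S,\bar Q)\le\frac{\sum_k|w_k-\E w_k|}{\sum_k\E w_k}.$$
By \eqref{eq:l1} and the triangle inequality, $\E\,\TV(Q_S,Q_{S'})\le\rho/2$.

\emph{Coupling.} Condition on both samples, and write $Q=Q_S$ and $Q'=Q_{S'}$. Suppose $Q_k,Q'_k>0$. Up to a null event, both runs return $k$ exactly when $E_j>E_k\max\{Q_j/Q_k,Q'_j/Q'_k\}$ for all $j\ne k$. This has probability
$$\Big(\sum_j\max\Big\{\frac{Q_j}{Q_k},\frac{Q'_j}{Q'_k}\Big\}\Big)^{-1}\ge\frac{\min\{Q_k,Q'_k\}}{\sum_j\max\{Q_j,Q'_j\}}.$$
Summing over $k$, the runs agree with probability at least
$$\frac{1-\TV(Q,Q')}{1+\TV(Q,Q')}\ge1-2\,\TV(Q,Q').$$
Taking the expectation over the samples proves (b).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:chain}}]
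Here $\lesssim$ hides constants that depend only on $A$ and $p$. It suffices to obtain excess risk $\lesssim\epsilon$ and then rescale $\epsilon$.

Let $\F_0\subseteq\F$ be a minimal $\epsilon$-cover. Then $\min_{\F_0}L\le\inf_\F L+2\epsilon$. Let $\G$ be the set of averages $(f+h)/2$, indexed by the pairs $(f,h)\in\F_0^2$. Put $\delta_j=2^{-j}\sqrt\epsilon$, and let $J$ be the least integer with $\delta_J\le\epsilon$. For $0\le j\le J$, group the pairs according to their nearest centers in a minimal $\delta_j$-cover of $\F$. This gives a partition $\mathcal P_j$ of $\G$ into at most $\exp(2A\delta_j^{-p})$ parts, each of sup-norm diameter at most $2\delta_j$. Define
$$a_j=\big(1-2^{-(1-p)/3}\big)2^{-j(1-p)/3},\qquad m_*=\frac{\epsilon^{-p}}{\rho^2}+\log\frac1\beta,\qquad n_j=\Big\lceil\frac{a_jm_*}{\epsilon}\Big\rceil.$$
Then $\sum_ja_j\le1$ and $\sum_{j\le J}n_j\lesssim m_*/\epsilon$.

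The learner runs the selection procedure in stages $j=0,\dots,J$. Stage $j$ uses $n_j$ fresh observations, a fresh seed, and the parameters $a_j\rho$ and $a_j\beta$. It returns a cell $B_j$.
\begin{itemize}
\item At stage $0$, the candidates are the elements of $\G$, the cells are the parts of $\mathcal P_0$, and the tests are \eqref{eq:tests} with $f\in\F_0$ and $\kappa=1/16$.
\item At stage $j\ge1$, the candidates are the elements of $B_{j-1}$. The cells are the nonempty intersections of $B_{j-1}$ with the parts of $\mathcal P_j$. The tests of $g$ are $(\ell_g-\ell_{g'})/(4\delta_{j-1})$ for $g'\in B_{j-1}$, and they take values in $[-1,1]$.
\end{itemize}
The output is the first element of $B_J$ in a fixed ordering of $\G$.

Every stage has a feasible candidate under every $P$. At stage $0$ this is Lemma~\ref{lem:geom}. At a later stage, a risk minimizer in $B_{j-1}$ is feasible. Given that two runs agree before stage $j$, Theorem~\ref{thm:select}(b) shows that they disagree at stage $j$ with probability at most $a_j\rho$. Hence the learner is $\rho$-replicable.

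Each stage has at most $|\F_0|^4$ tests. Its parameters \eqref{eq:param} therefore satisfy
$$m_j\lesssim\frac{\delta_j^{-2p}}{a_j^2\rho^2}+\epsilon^{-p}+\log\frac{1}{a_j\beta}\lesssim4^{pj}a_j^{-2}m_*,\qquad \sigma_j^2=\frac{m_j}{n_j}\lesssim2^{(1+p)j}\epsilon.$$
With probability at least $1-\beta$, the conclusion of Theorem~\ref{thm:select}(a) holds at all stages. On this event, Corollary~\ref{cor:offset} gives $\min_{B_0}L-\min_{\F_0}L\lesssim\epsilon$. For $j\ge1$,
$$\min_{B_j}L-\min_{B_{j-1}}L\le4\delta_{j-1}\min\{1,\,2\sigma_j+2\sigma_j^2\}\le16\,\delta_{j-1}\sigma_j\lesssim2^{-(1-p)j/2}\epsilon.$$
Since $p<1$, these increments sum to $\lesssim\epsilon$. Finally, the risks of the elements of $B_J$ differ by at most $4\delta_J\le4\epsilon$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Identify the $d$ points with $1,\dots,d$. All distributions below are supported on these points. Shrinking the reference class can only reduce the excess risk, so we may assume that $\F=\{1/2+bs:s\in\{\pm1\}^d\}$. Write $|\cdot|$ for the Euclidean norm and $\dist(v)$ for the distance from $v\in\R^d$ to $\{\pm1\}^d$. Put $\xi=10^{-4}$, so that $\sqrt\epsilon=\xi b$, and put $\gamma=\sqrt{2\pi}\,b$. We take $c_0$ small enough that $b\le1/4$ and $c_0\le1/300$.

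\emph{The confidence term.} Let $X=1$, and let $Y$ be Bernoulli with mean $1/2\pm b$. Excess risk at most $\epsilon$ forces the prediction to be within $\xi b$ of this mean. The learner thus distinguishes the two distributions with both error probabilities at most $\beta$. Their Kullback--Leibler divergence is at most $16b^2$, so the Bretagnolle--Huber inequality gives $2\beta\ge\frac12e^{-16nb^2}$. Hence $n\ge\log(1/(4\beta))/(16b^2)$.

It remains to show that $n\ge c_1d^2/(\rho^2\epsilon)$ for an absolute constant $c_1>0$. We prove this assuming
$$n\ge n_0=\lceil C_1d/\epsilon+3d^2/\rho\rceil,$$
where $C_1$ is a large absolute constant. This loses no generality. A learner with fewer observations could be run on $n_0$ observations by ignoring the surplus, and the resulting conclusion $n_0\ge c_1d^2/(\rho^2\epsilon)$ is false once $c_0$ is small enough.

\emph{Step 1: reduction to a Gaussian vector.} Let $\Phi$ be the standard normal distribution function. For $\theta\in\R^d$, let $P_\theta$ have $X$ uniform on $\{1,\dots,d\}$ and $Y$ Bernoulli with mean $\Phi(\gamma\theta_X)$. Draw $\theta\sim N(0,I_d)$. Given $\theta$, draw independent variables $W_{ij}\sim N(\gamma\theta_i,1)$ for $i\le d$ and $j\ge1$. A sample from $P_\theta^n$ is obtained by drawing the covariates and giving the $j$th occurrence of $i$ the label $\mathbf 1\{W_{ij}>0\}$.

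Let $k=\lceil2n/d\rceil$. By Chernoff's bound, the probability that some point occurs more than $k$ times is at most $de^{-n/(3d)}\le de^{-d/\rho}\le\rho$. If this happens, output $0\in\R^d$. Otherwise, run the learner to obtain $\widehat f$, and output the vector $(\widehat f-1/2)/b$ rounded to the grid $\xi\mathbb Z^d$. Define
$$V_i=\frac{k^{-1}\sum_{j\le k}W_{ij}}{\sqrt{\gamma^2+1/k}}.$$
Let $\omega$ collect the covariates and the residuals $W_{ij}-k^{-1}\sum_{j'\le k}W_{ij'}$ for $j\le k$. Then $V\sim N(0,I_d)$, and $\omega$ is independent of $(\theta,V)$. The output is a function $H(V,\omega,r)$, where $r$ is the learner's seed.

Two independent repetitions with the same $\theta$ give standard Gaussian vectors $V,V'$ with coordinatewise correlation
$$\cos\alpha=\frac{k\gamma^2}{1+k\gamma^2},\qquad\alpha\in(0,\pi/2),$$
together with independent $\omega,\omega'$. By replicability,
\begin{equation}\label{eq:onestep}
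\Prob\big(H(V,\omega,r)\ne H(V',\omega',r)\big)\le3\rho.
\end{equation}
We take $C_1$ large enough that $k\gamma^2\ge1$ and $\alpha\le0.3$.

\emph{Step 2: accuracy confines $V$ to a small set.} For $a\in\R^d$, define
$$R_a=\big\{v\in\R^d:\ |a-v|^2\le\dist(v)^2+d/20\big\}.$$
Put $u_i=(\Phi(\gamma\theta_i)-1/2)/b$. Under $P_\theta$, the function $1/2+ba$ has excess risk $(b^2/d)\big(|a-u|^2-\dist(u)^2\big)$. Allowing for the rounding, we get, with probability at least $1-\beta-\rho$,
$$|H-u|\le\dist(u)+2\xi\sqrt d.$$
We have $|u_i-\theta_i|\le\gamma^2|\theta_i|^3/6$ and $\E(V_i-\theta_i)^2\le1/(k\gamma^2)$. For $C_1$ large and $c_0$ small, Markov's inequality thus gives $|V-u|\le9\xi\sqrt d$ with probability at least $0.995$. Moreover, $\E\,\dist(V)^2=(2-2\sqrt{2/\pi})d\le d/2$, so $\dist(V)\le10\sqrt d$ with probability at least $0.995$. On the intersection of these three events,
$$|H-V|\le\dist(V)+20\xi\sqrt d,$$
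and squaring shows that $V\in R_H$. Therefore
\begin{equation}\label{eq:inregion}
\Prob\big(V\in R_{H(V,\omega,r)}\big)\ge0.98.
\end{equation}

On the other hand, each fixed $R_a$ has small measure. We have
$$|a-v|^2-\dist(v)^2=\sum_i\big(a_i^2-2a_iv_i+2|v_i|-1\big).$$
For a standard normal variable $G$, the function $\cosh(a_iG)$ is nondecreasing in $|G|$ and $e^{-|G|}$ is decreasing in $|G|$. Chebyshev's association inequality gives
$$\E e^{a_iG-|G|}=\E\big[\cosh(a_iG)e^{-|G|}\big]\le e^{a_i^2/2}\cdot2e^{1/2}\Phi(-1).$$
By the exponential Markov inequality with parameter $1/2$,
\begin{equation}\label{eq:small}
\Prob(V\in R_a)\le\big(e^{1/40}\cdot2e\,\Phi(-1)\big)^d\le0.9^d.
\end{equation}

\emph{Step 3: rotation.} Let $G_1,G_2$ be independent standard Gaussian vectors, and let $\omega_0,\omega_1,\dots$ be independent copies of $\omega$. Set
$$V^j=\cos(j\alpha)G_1+\sin(j\alpha)G_2,\qquad H^j=H(V^j,\omega_j,r).$$
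Each consecutive pair $(V^j,V^{j+1})$ has the law of $(V,V')$. Let $1\le j\le1/(300\rho)$. By \eqref{eq:onestep}, \eqref{eq:inregion} and a union bound,
\begin{equation}\label{eq:agree}
\Prob\big(H^0=H^j,\ V^0\in R_{H^0},\ V^j\in R_{H^j}\big)\ge1-3\rho j-0.04\ge0.95.
\end{equation}

We bound the same probability from above when $j\alpha\le\pi/2$. Gaussian hypercontractivity \cite[Section 11.1]{OD14} states that
$$\E h(U)h(U')\le\big(\E|h(U)|^{1+\tau}\big)^{2/(1+\tau)}$$
for standard Gaussian vectors $U,U'$ with coordinatewise correlation $\tau\in[0,1]$. Fix $r$, and for $a\in\xi\mathbb Z^d$ define
$$h_a(v)=\Prob_\omega\big(H(v,\omega,r)=a\big)\,\mathbf 1\{v\in R_a\}.$$
Then $0\le h_a\le1$ and $\sum_a\E h_a\le1$, and \eqref{eq:small} gives $\E h_a\le0.9^d$. For $\tau=\cos(j\alpha)$, we have $2/(1+\tau)=1+\tan^2(j\alpha/2)$. Conditionally on $r$, the probability in \eqref{eq:agree} therefore equals
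$$\sum_a\E h_a(V^0)h_a(V^j)\le\sum_a(\E h_a)^{1+\tan^2(j\alpha/2)}\le0.9^{\,d\tan^2(j\alpha/2)}.$$
Comparison with \eqref{eq:agree} yields
\begin{equation}\label{eq:angle}
d\tan^2(j\alpha/2)\le1/2.
\end{equation}
This inequality forces $j\alpha\le1.24$, and hence $(j+1)\alpha\le1.54<\pi/2$. By induction, \eqref{eq:angle} holds for every $j\le1/(300\rho)$.

Take $j=\lfloor1/(300\rho)\rfloor\ge1/(600\rho)$. Since $\tan x\ge x$, we obtain $\alpha^2\le2(600\rho)^2/d$. In the other direction,
$$\alpha^2\ge2(1-\cos\alpha)=\frac{2}{1+k\gamma^2}\ge\frac{1}{k\gamma^2}\ge\frac{d}{3n\gamma^2}.$$
As $\gamma^2=2\pi\cdot10^8\epsilon$, the two bounds give $n\ge c_1d^2/(\rho^2\epsilon)$, with $c_1$ independent of $c_0$ and $C_1$. Together with the confidence term, this proves the theorem.
\end{proof}

\end{document}
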